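# The Memorizing Score Is Minimax Optimal, Uniformly in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A score-based generative model that minimizes its empirical loss exactly returns blurred training points. Li, Chen and Li showed that its score is nevertheless accurate. For targets in a ball of radius $O(\sqrt d)$, they obtain accuracy $\varepsilon$ with confidence $1-\tau$ from $\tau^{-1}\varepsilon^{-2}\exp(O(d)/\delta)$ samples, where $\delta$ is the stopping time. We prove that this score, without regularization, is minimax optimal on the ball up to an absolute constant. This holds for every $d\ge2$, every signal-to-noise ratio $\rho\ge1$, and every sample size at which small error is possible. The sample size drops to $\varepsilon^{-2}[O(1/\delta)^{d/2}+O(d/\delta)\log(1/\tau)]$. In high dimension we determine its logarithm to second order, in terms of the capacity and dispersion of the Gaussian channel. For Gaussian targets we find the exact order of the error, which corrects the earlier bound when $d\ge5$.

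## 1 Introduction

Score-based generative models (SGMs) draw samples by reversing a diffusion, using a learned approximation of its score (Ho et al., 2020; Song et al., 2021). Their convergence theory asks that the time-integrated $L^2$ error of this approximation be small (Chen et al., 2023; Benton et al., 2024).

Li, Chen and Li (2024) showed that a model which only copies can meet this requirement. The exact minimizer of the training loss, called the *empirical optimal score*, turns the sampler into a kernel density estimator (KDE). Their Theorem 3.1 states that its error is at most $\varepsilon^2$, with probability $1-\tau$, once the sample size reaches

$$
\frac{O(d)}{\tau\varepsilon^2(2\delta)^{(d+4)/2}}\quad\text{(Case 1: Gaussian target)},\qquad
\frac{\exp(O(d)/\delta)}{\tau\varepsilon^2}\quad\text{(Case 2: bounded target)}.
$$

These sizes leave room for other estimators to be far more accurate. We therefore ask:

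*How much score accuracy is lost by memorizing?*

In the worst case over a ball, we show that the loss is at most an absolute factor.

### 1.1 A toy model argument

The following picture is heuristic. Let the target be uniform on many atoms, and let the noise have unit variance. An atom that is missing from the training set costs every estimator something. It seems to cost the empirical score much more. At distance $D$ from the observed points, that score pays about $D^2/2$ times the mass of the atom, while a cautious estimator could hedge.

However, an atom that is expensive to miss has empty space around it. Replacing it by a small cloud gives a target with more distinguishable points, which is harder for *every* estimator. Our main lemma shows that this added difficulty matches the extra cost of the empirical score.

### 1.2 Contributions

- Theorem 3.1 shows that the empirical optimal score attains the minimax risk on a ball, up to a factor independent of the dimension, radius, stopping time and sample size. The dependence on $1/\tau$ becomes logarithmic and additive.
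- Theorem 3.2 gives the explicit sample complexity. In high dimension, both its exponential rate and its second-order term are optimal among all estimators.
- Theorem 3.3 extends Case 1 to sub-Gaussian targets and gives matching bounds for Gaussian ones.

**Notations.** $C,c>0$ are absolute constants, and $C_d,c_d$ depend only on $d$. The Euclidean norm is $|\cdot|$. The vector $Z$ is standard Gaussian in $\mathbb R^d$, with density $\phi$. We write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

### 1.3 Literature review

**Sample complexity of score estimation.** Wibisono et al. (2024) and Zhang et al. (2024) analyze KDE scores that are regularized or truncated where the density is small. The latter obtain integrated error $\mathrm{polylog}(N)/(N\delta^{d/2})$ in fixed dimension. Dou et al. (2024) prove sharp rates for Hölder densities. For targets of bounded curvature and bounded posterior covariance, Baliga (2026) finds the dependence on $d$ up to constants in the exponent.

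**Thresholds for memorization.** Biroli et al. (2024) locate the collapse of the empirical score at exponentially many samples. Hunt et al. (2026) identify the threshold with a mutual information in a high-dimensional limit. A related threshold governs importance sampling (Chatterjee and Diaconis, 2018). These works anticipate the leading term of Theorem 3.2. They concern a given target and a given estimator.

**Smoothed empirical measures.** Soft covering (Han and Verdú, 1993) and the bounds of Goldfeld et al. (2020) control the total variation error of a KDE, or $\mathrm{KL}(\text{KDE}\,\|\,\text{truth})$. The score error is the opposite divergence, which is sensitive to gaps in the sample. Lee and Ma (2026) prove $\mathrm{KL}\le(2M^2+4)H^2$ for unit-variance Gaussian mixtures with means in a ball of radius $M$, and show that the order $M^2$ is necessary. In our setting that comparison loses a factor of order $d/\delta$.

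To our knowledge, neither optimality of the unmodified empirical score up to an absolute constant nor its second-order sample complexity was known. The high-probability step adapts the forward and reverse martingale method of Aden-Ali et al. (2023). The cloud construction borrows the idea of superposition coding (Cover, 1972).

## 2 Score-based Generative Models

### 2.1 The empirical optimal score

Let $Y\sim p_*$. The Ornstein–Uhlenbeck process started at $Y$ has at time $t$ the law $p_t$ of $e^{-t}Y+\sqrt{1-e^{-2t}}Z$. Its score is $u(t,x)=\nabla\log p_t(x)$.

Given i.i.d. samples $y_1,\dots,y_N$ from $p_*$, let $\mathsf p_t$ be the corresponding law started from $\frac1N\sum_i\delta_{y_i}$. The unconstrained minimizer of the empirical score matching loss is $s^N=\nabla\log\mathsf p_t$ (Li, Chen and Li, 2024).

### 2.2 Error analysis

Fix $\delta>0$ and put $\gamma^2=e^{2\delta}-1$. We measure the error by

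$$
\mathcal E(s)=\int_\delta^\infty\mathbb E_{x\sim p_t}|s(t,x)-u(t,x)|^2\,dt .
$$

The error of Li, Chen and Li is the average over $[\delta,T]$, so it is at most $\mathcal E(s)/(T-\delta)$.

We use the integrated de Bruijn identity. For any two initial laws with finite second moments and forward densities $p_t,q_t$,

$$
\int_\delta^\infty\mathbb E_{p_t}|\nabla\log p_t-\nabla\log q_t|^2\,dt=\mathrm{KL}(p_\delta\|q_\delta).\tag{1}
$$

This is the mismatched estimation formula of Verdú (2010), written with signal-to-noise ratio $1/(e^{2t}-1)$. In particular, $\mathcal E(s^N)=\mathrm{KL}(p_\delta\|\mathsf p_\delta)$.

## 3 An optimal score estimate: sample complexity analysis

Let $\mathcal P_R$ be the set of all laws on $\{|y|\le R\}$. Define

$$
\mathcal M_N=\inf_{\hat s}\sup_{p_*\in\mathcal P_R}\mathbb E\,\mathcal E(\hat s),
$$

where $\hat s$ ranges over all estimators based on $N$ samples. Put

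$$
\rho=\frac{R^2}{d\gamma^2},\qquad K=(1+\rho)^{d/2},\qquad V=\frac{\rho(\rho+2)}{2(1+\rho)^2}.
$$

**Theorem 3.1 (Optimality of the empirical optimal score).** *Let $d\ge2$ and $\rho\ge1$.*

1. *For every $N\ge1$, $\mathcal M_N\ge c\log(1+K/N)$. In particular, the minimax risk is bounded away from zero when $N<K$.*
2. *If $N\ge K$, then $\mathbb E\,\mathcal E(s^N)\le C\mathcal M_N$ for every $p_*\in\mathcal P_R$. Moreover, for $\tau\in(0,1)$, with probability at least $1-\tau$,*
$$
\mathcal E(s^N)\le C\Big(\mathcal M_N+\frac{\rho d\log(1/\tau)}N\Big).
$$

**Theorem 3.2 (Sample complexity for bounded targets).** *Let $d\ge2$, $\rho\ge1$ and $0<\varepsilon\le1$. Put $\lambda=\log(C_0\sqrt d/\varepsilon^2)$, where $C_0$ is a sufficiently large absolute constant.*

1. *For every $p_*\in\mathcal P_R$, we have $\mathcal E(s^N)\le\varepsilon^2$ with probability at least $1-\tau$ whenever*
$$
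N\ge\frac{C_0}{\varepsilon^2}\Big[K\min\Big\{e^{d/2},\ \sqrt d\,e^{\sqrt{2dV\lambda}}\Big\}+\rho d\log\frac1\tau\Big].
$$
2. *Let $N_{\rm emp}$ be the least $N$ with $\sup_{\mathcal P_R}\mathbb E\,\mathcal E(s^N)\le\varepsilon^2$, and let $N_{\rm opt}$ be the least $N$ with $\mathcal M_N\le\varepsilon^2$. If $\rho$ is fixed, $d\to\infty$ and $\log(1/\varepsilon)=o(d)$, then both satisfy*
$$
\log N=\frac d2\log(1+\rho)+(1+o(1))\sqrt{dV\log(d/\varepsilon^4)} .
$$

The quantities $\frac12\log(1+\rho)$ and $V$ are the capacity and dispersion of the Gaussian channel (Polyanskiy et al., 2010).

**Theorem 3.3 (Unbounded targets).** *Let $d\ge2$, $N\ge2$ and $\kappa=\varsigma^2/\gamma^2\ge1$.*

1. *Suppose $\mathbb P(|Y-m|>\varsigma(\sqrt d+v))\le e^{-v^2/2}$ for some $m$ and all $v\ge0$. Put $\ell=\log(2N/\tau)$. With probability at least $1-\tau$,*
$$
\mathcal E(s^N)\le\frac{C_d}N\big[(\kappa\ell)^{d/2}+\kappa\ell\log(1/\tau)\big].
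$$
2. *If $p_*=\mathcal N(m,\varsigma^2I)$ and $N\ge(1+\kappa)^d$, then*
$$
c_d\le\frac{N\,\mathbb E\,\mathcal E(s^N)}{(\kappa\min\{\log N,\kappa\})^{d/2}}\le C_d .
$$

**Remark 3.4.** Items (b)–(d) are justified in Appendix E.

(a) *Comparison with Case 2.* Let $R^2=O(d)$ and $\delta\le1$, and enlarge $R$ if necessary so that $\rho\ge1$. Then $\varepsilon^{-2}[O(1/\delta)^{d/2}+O(d/\delta)\log(1/\tau)]$ samples suffice. For fixed $d$, $\rho\ge1$ and $N\ge K$, both $\mathcal M_N$ and the worst-case risk of $s^N$ have order $(R/\gamma)^d/N$, with no logarithm.

(b) *Confidence.* If $1\le\log(1/\tau)\le N$ and $\rho d\ge\log(2eN)$, the deviation term in Theorem 3.1 is attained by $s^N$ for some target.

(c) *Horizon.* Restricting the time integral to $[\delta,T]$ changes $\mathcal M_N$ by a factor of at most two, provided $e^{2T}\ge1+CR^2$.

(d) *Comparison with Case 1.* For fixed $d$ and $\varsigma$, Theorem 3.3 lowers the power of $1/\delta$ from $(d+4)/2$ to $d/2$, at the price of a logarithm. In a bound of order $1/N$ with no logarithm, the correct power is $d$. Consequently Case 1, read with an implied constant independent of $\delta$, is false for $d\ge5$.

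*Sketch of proof of Theorem 3.1.* We compare both risks with

$$
\Lambda_N=\sup_{p_*\in\mathcal P_R}\mathbb E\log\Big(1+\frac{p_\delta(X|Y)}{N\,p_\delta(X)}\Big),
$$

where $X$ is the noised version of $Y$ at time $\delta$. A random target with $2N$ atoms gives $\mathcal M_N\ge c\Lambda_N$. A martingale argument bounds $\mathcal E(s^N)$ in terms of a leave-one-out loss. The main step shows that this loss is $O(\Lambda_n+K/n)$ for every configuration of $n$ points in the ball. The full proof is in Appendix B.

## 4 An optimal score that copies: memorization effects

The reverse diffusion driven by $s^N$ and started from $\phi$ has, at the stopping time, a law within total variation $\mathrm{TV}(\mathsf p_T,\phi)$ of $\mathsf p_\delta$ (Li, Chen and Li, 2024, proof of Proposition 4.2). Up to this error, it outputs $e^{-\delta}y_I+\sqrt{1-e^{-2\delta}}Z$ with $I$ uniform. By Theorem 3.1, when $N\ge K$, no worst-case bound on $\mathcal E$ over $\mathcal P_R$ separates any method from this KDE by more than an absolute factor.

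The same analysis limits how visible the copying is at time $\delta$.

**Proposition 4.1.** *Let $d\ge2$ and $\rho\ge1$, and fix $N$ training points in the ball. Any rule that guesses $I$ from the blurred point above succeeds with probability at most $C\sqrt{\mathcal M_N}$.*

*Proof.* Let $\pi_j$ be the posterior probability of $I=j$. The success probability is at most $\mathbb E\max_j\pi_j\le(\mathbb E\sum_j\pi_j^2)^{1/2}=(\mathbb E\pi_I)^{1/2}$. Now apply (2) and Lemma B.1 below. ∎

## 5 Discussion and Conclusion

On a ball, exact memorization is an optimal way to estimate the score, up to an absolute constant. Worst-case score error over this class therefore cannot certify that a model produces anything new.

The optimality is over all laws on the ball, and smoother classes can admit better estimators. We have not optimized the constants, which are very large. We do not claim optimality for $d=1$ or $\rho<1$.

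## References

- Aden-Ali, Cherapanamjeri, Shetty, Zhivotovskiy (2023). Optimal PAC bounds without uniform convergence. arXiv:2304.09167.
- Baliga (2026). Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425.
- Benton, De Bortoli, Doucet, Deligiannidis (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR.
- Biroli, Bonnaire, De Bortoli, Mézard (2024). Dynamical regimes of diffusion models. *Nature Communications*.
- Chatterjee, Diaconis (2018). The sample size required in importance sampling. *Ann. Appl. Probab.*
- Chen, Chewi, Li, Li, Salim, Zhang (2023). Sampling is as easy as learning the score. ICLR.
- Cover (1972). Broadcast channels. *IEEE Trans. Inf. Theory*.
- Dembo, Zeitouni (1998). *Large Deviations Techniques and Applications*. Springer.
- Dou, Kotekal, Xu, Zhou (2024). From optimal score matching to optimal sampling. arXiv:2409.07032.
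- Goldfeld, Greenewald, Niles-Weed, Polyanskiy (2020). Convergence of smoothed empirical measures with applications to entropy estimation. arXiv:1905.13576.
- Gupta, Parulekar, Price, Xun (2024). Improved sample complexity bounds for diffusion model training. NeurIPS.
- Han, Verdú (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory*.
- Ho, Jain, Abbeel (2020). Denoising diffusion probabilistic models. NeurIPS.
- Hunt, Kamb, Ganguli (2026). An exact information theory of generalization phase transitions in Bayesian diffusion models. arXiv:2607.08041.
- Lee, Ma (2026). Dimension-free comparison inequalities between $f$-divergences for Gaussian location mixtures. arXiv:2610.25070.
- Li, Chen, Li (2024). A good score does not lead to a good generative model. arXiv:2401.04856.
- Polyanskiy, Poor, Verdú (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans. Inf. Theory*.
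- Song, Sohl-Dickstein, Kingma, Kumar, Ermon, Poole (2021). Score-based generative modeling through stochastic differential equations. ICLR.
- Verdú (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*.
- Wibisono, Wu, Yang (2024). Optimal score estimation via empirical Bayes smoothing. arXiv:2402.07747.
- Zhang, Yin, Liang, Liu (2024). Minimax optimality of score-based diffusion models: beyond the density lower bound assumptions. ICML.

## Appendix A. Notations and elementary bounds

Divide the data by $\gamma$ and the time-$\delta$ variable by $\sqrt{1-e^{-2\delta}}$. Divergences are unchanged, and the model becomes $X=Y+Z$. The ball becomes $B=\{|y|\le r\}$ with $r^2=\rho d\ge d$. Bernoulli's inequality gives $r^2\le2K$.

For a law $P$ of $Y$, write $p=P*\phi$ and $L_P=\phi(X-Y)/p(X)$. Thus

$$
\Lambda_n=\sup_{P(B)=1}\mathbb E\log(1+L_P/n).
$$

This is nonincreasing in $n$, and concavity gives $\Lambda_n\le2\Lambda_N$ for $n\ge N/2$.

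For $y_1,\dots,y_n\in B$, put $\phi_j=\phi(\cdot-y_j)$, $S_n=\sum_{j\le n}\phi_j$ and $\pi_j=\phi_j/S_n$. The KDE is $\mathsf p=S_N/N$. Taking $P$ uniform on the list, and using $a\le2\log(1+a)$ on $[0,1]$, gives

$$
\sum_j\int\phi_j\pi_j\le2n\Lambda_n.\tag{2}
$$

Let $P'$ be any law, and let $P=P'(\cdot\,|A)$ with $P'(A)>0$. Then $L_P\ge P'(A)L_{P'}$. Taking $A=B$ and using concavity,

$$
\Lambda_n\ge\mathbb E_{P'}\big[\mathbf 1\{Y\in B\}\log(1+L_{P'}/n)\big].\tag{3}
$$

Young's inequality gives

$$
|z|^2\ge\frac{|y+z|^2}{1+\rho}-d\qquad(y\in B,\ z\in\mathbb R^d).\tag{4}
$$

Finally, let $q$ be the density of $\mathcal N(0,(1+\rho)I)$, and put

$$
\iota=\log\frac{\phi(Z)}{q(Y+Z)}=\log K+\frac{|Y|^2+2Y\cdot Z-\rho|Z|^2}{2(1+\rho)}.\tag{5}
$$

**Lemma A.1.** $\frac1{16}\log(1+K/n)\le\Lambda_n\le e^{d/2}K/n$.

*Proof.* By (4), $L_P\le e^{d/2}K\,q(X)/p(X)$, so $\mathbb EL_P\le e^{d/2}K$. This gives the upper bound.

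For the lower bound, use (3) with $Y=\sqrt\rho\,G$ and $G$ standard Gaussian, so that $L_{P'}=e^\iota$. On the event $\{|Z|\le|G|\le\sqrt d,\ G\cdot Z\ge0\}$ we have $Y\in B$ and $\iota\ge\log K$. This event has probability $\frac14\mathbb P(|G|^2\le d)^2\ge\frac1{16}$. ∎

## Appendix B. Optimality of the empirical optimal score

*Proof of Theorem 3.1.* Part 1 follows from Lemmas A.1 and B.1. If $N\ge K$, the same lemmas give $K/N\le C\Lambda_N\le C\mathcal M_N$. Lemma B.2 and (1) then give the high-probability bound. Integrating its tail, and using $r^2\le2K$, gives the bound in expectation. ∎

**Lemma B.1.** $\mathcal M_N\ge c\Lambda_N$ *for all $N\ge1$.*

*Proof.* Fix $P$ on $B$ and write $L=L_P$. Draw $U_1,\dots,U_{2N}$ i.i.d. from $P$, and take the target $\frac1{2N}\sum_i\delta_{U_i}$, with forward densities $p_t^U$. Condition on the indices selected by the $N$ samples. After relabeling, any estimator depends on $U$ only through $U_1,\dots,U_N$.

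Let $\bar p_t=\mathbb E[p_t^U\mid U_1,\dots,U_N]$. For each $(t,x)$, the conditional mean of $p_t^U(x)|a-\nabla\log p_t^U(x)|^2$ is minimized at $a=\nabla\log\bar p_t(x)$. Let $X\sim p_\delta^U$ given $U$. By (1), the chain rule and the independence of the $U_i$,

$$
\mathcal M_N\ge\mathbb E\,\mathrm{KL}(p_\delta^U\|\bar p_\delta)=\sum_{i>N}I(X;U_i\mid U_1,\dots,U_{i-1})\ge N\,I(X;U_1).
$$

Given $U_1=y$, the density of $X$ is $p\,(1+a)$ with $a=(L-1)/(2N)$. Hence $I(X;U_1)$ is the integral of $h(a)=(1+a)\log(1+a)-a\ge0$ against $p(x)\,dx\,P(dy)$.

For $a\ge0$ we have $h(a)\ge\frac a2\log(1+a)$. Also $a\ge L/(4N)$ when $L\ge2$. Passing to the joint law of $(X,Y)$ gives

$$
\mathcal M_N\ge\tfrac1{32}\,\mathbb E\big[\mathbf 1\{L\ge2\}\log(1+L/N)\big].\tag{6}
$$

Thus $\Lambda_N\le32\mathcal M_N+2/N$.

Now take $P=\frac14\delta_{e_1}+\frac34\delta_{-e_1}$. Then $L\ge2$ whenever $Y=e_1$ and $X_1\ge\frac12\log3$, an event of probability at least $1/8$. So (6) also gives $\mathcal M_N\ge c/N$, which absorbs the term $2/N$. ∎

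**Lemma B.2.** *For $N\ge2$ and $P$ supported on $B$, with probability at least $1-\tau$,*

$$
\mathrm{KL}(p\|\mathsf p)\le C\Big(\Lambda_N+\frac{K+r^2\log(1/\tau)}N\Big).
$$

*Proof.* Put $s=\log(3/\tau)$, $\psi(S)=\big(\log\frac{Np}{32S}\big)_+$ and $F_i=\int p\,\psi(S_i)$. The sequence $F_i$ is nonincreasing. For $a>0$ we have $a-1-\log a\le C(\sqrt a-1)^2+(\log\frac1{32a})_+$. Therefore

$$
\mathrm{KL}(p\|\mathsf p)\le CH^2(p,\mathsf p)+F_N.
$$

*The Hellinger term.* Let $S_N'=\sum_i\phi_i'$ come from an independent sample. By convexity,

$$
NH^2(p,\mathsf p)\le\mathbb E'\int\frac{(S_N-S_N')^2}{S_N+S_N'}.
$$

Swapping each pair $(y_i,y_i')$ at random shows that the integral has the law of $\sigma^\top A\sigma$. Here $\sigma$ is a vector of independent signs and

$$
A_{ij}=\int\frac{(\phi_i-\phi_i')(\phi_j-\phi_j')}{S_N+S_N'}.
$$

Cauchy–Schwarz gives $0\preceq A\preceq2I$. Applying (2) to the $2N$ points gives $\operatorname{tr}A\le4N\Lambda_N$. With $G$ standard Gaussian in $\mathbb R^N$,

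$$
\mathbb E_\sigma e^{\sigma^\top A\sigma/8}=\mathbb E_{\sigma,G}\,e^{G^\top A^{1/2}\sigma/2}\le\mathbb E_Ge^{G^\top AG/8}=\det(I-A/4)^{-1/2}\le e^{\operatorname{tr}A/4}.
$$

By Jensen's and Markov's inequalities, $H^2(p,\mathsf p)\le8\Lambda_N+8s/N$ with probability at least $1-e^{-s}$.

*The term $F_N$.* For $N/2\le i<N$, let $\ell_i=\int\phi_{i+1}\psi(S_i)$. Any two densities satisfy $\int f(\log(g/f))_+\le1/e$. Since $\psi(S_i)\le(\log\frac p{S_i/i})_+$, it follows that

$$
0\le\ell_i\le2/e+\mathrm{KL}(\phi_{i+1}\|S_i/i)\le3r^2.
$$

Consider adapted variables $\xi_i\in[0,b]$ with conditional means $\mu_i$. Each of the inequalities

$$
\sum\mu_i\le2\sum\xi_i+2bs,\qquad\sum\xi_i\le2\sum\mu_i+bs\tag{7}
$$

holds with probability at least $1-e^{-s}$. Indeed, the conditional means of $e^{-\xi_i/b}$ and $e^{\xi_i/b}$ are at most $e^{-\mu_i/(2b)}$ and $e^{2\mu_i/b}$.

In the forward filtration, $\mathbb E[\ell_i\mid y_1,\dots,y_i]=F_i$.

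For the reverse filtration, let $\mathcal G_i$ be generated by the multiset $\{y_1,\dots,y_i\}$ and by $y_{i+1},\dots,y_N$. These $\sigma$-fields increase as $i$ decreases, and $\ell_i$ is $\mathcal G_i$-measurable. By exchangeability,

$$
\begin{aligned}
\mathbb E[\ell_i\mid\mathcal G_{i+1}]&=\frac1{i+1}\sum_{j\le i+1}\int\phi_j\,\psi(S_{i+1}-\phi_j)\\
&\le\frac1{i+1}\sum_{j\le i+1}\int\phi_j\log\frac{S_{i+1}}{S_{i+1}-\phi_j}+\frac1{i+1}\int S_{i+1}\psi(S_{i+1})\\
&\le C(\Lambda_N+K/N)+F_i/16 .
\end{aligned}
$$

The last line uses Lemma B.3 and the fact that $S\le Np/32$ wherever $\psi(S)>0$.

Apply the first inequality in (7) forwards and the second backwards. With probability at least $1-2e^{-s}$,

$$
\sum_iF_i\le C(N\Lambda_N+K)+\tfrac14\sum_iF_i+12r^2s.
$$

The sum has at least $N/3$ terms, each at least $F_N$. Rearranging, and using $r^2\le2K$, completes the proof. ∎

**Lemma B.3 (Leave-one-out inequality).** *For $n\ge2$ and any $y_1,\dots,y_n\in B$,*

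$$
\sum_j\int\phi_j\log\frac{S_n}{S_n-\phi_j}\le C(n\Lambda_n+K).
$$

*Proof.* Put $\Delta_{ij}=y_i-y_j$ and define the *margin*

$$
g_j(z)=-\log\sum_{i\ne j}\exp\big(z\cdot\Delta_{ij}-|\Delta_{ij}|^2/2\big).
$$

It is concave in $z$. At $x=y_j+z$ we have $\pi_j=e^{g_j}/(1+e^{g_j})$, and the logarithm in the lemma equals $\log(1+e^{g_j})\le2\pi_j+(g_j)_+$. By (2), it suffices to prove

$$
\sum_j\mathbb E\,g_j(Z)_+\le C(n\Lambda_n+K).\tag{8}
$$

*Step 1: isolated points.* Let $D_j=\min_{i\ne j}|\Delta_{ij}|$. Keeping only a nearest neighbor $i$ gives $g_j(z)\le D_j^2/2-z\cdot\Delta_{ij}$. So $\mathbb E\,g_j(Z)_+\le D_j^2$ when $D_j\ge8\sqrt d$.

The open balls of radius $D_j/2$ about $y_j$ are disjoint and lie in $2B$. Hence $\sum_jD_j^d\le(4r)^d$. Because $d\ge2$,

$$
\sum_{D_j\ge8\sqrt d}D_j^2\le(8\sqrt d)^{2-d}(4r)^d=64d\,2^{-d}\rho^{d/2}\le32K.
$$

From now on consider only indices with $D_j<8\sqrt d$. They satisfy $g_j(z)\le32d+8\sqrt d\,|z|$.

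*Step 2: large noise.* If $|z|>12\sqrt d$, then $g_j(z)\le|z|^2$. With $x=y_j+z$, inequality (4) gives

$$
|z|^2e^{-|z|^2/2}\le8e^{-18d}e^{-|z|^2/4}\le8e^{-17d}e^{-|x|^2/(4(1+\rho))}.
$$

At each $x$ at most one index has positive margin, since this means $\pi_j>1/2$. So the event $|Z|>12\sqrt d$ contributes at most $8e^{-17d}2^{d/2}K\le K$ to (8).

*Step 3: counting the remaining points.* Call $j$ *active* if $g_j(z)>0$ for some $|z|\le12\sqrt d$. Only active indices remain to be treated.

At such a $z$, each $y_i$ within distance $\sqrt d$ of $y_j$ contributes at least $e^{-12.5d}$ to a sum that is less than one. So at most $e^{13d}$ points lie that close to $y_j$, counting multiplicity.

A $\sqrt d$-separated subset of a ball of radius $l\sqrt d$, with $l\ge1$, has at most $(3l)^d$ elements. Taking a maximal such subset of the active points shows that

$$
\text{a ball of radius }l\sqrt d\text{ contains at most }(e^{15}l)^d\text{ active points.}\tag{9}
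$$

In particular, there are at most $e^{15d}K$ active points in all.

*Step 4: one margin for each point.* For active $j$, let

$$
f_j(s)=\mathbb P\big(g_j(Z)\ge s,\ |Z|\le12\sqrt d\big).
$$

This function is nonincreasing, and it is log-concave by Prékopa's theorem. It is positive at $0$ and vanishes for $s>128d$.

Let $k_j\in[0,128d]$ be the largest integer with $f_j(k_j)\ge f_j(0)/2$. Log-concavity gives $f_j(l(k_j+1))\le2^{-l}f_j(0)$ for integers $l\ge0$. Hence $\int_0^\infty f_j\le4(k_j+1)f_j(k_j)$. Put

$$
A_j=\{z:\ g_j(z)\ge k_j,\ e^{-17}\sqrt d\le|z|\le12\sqrt d\}.
$$

A volume bound gives $\mathbb P(|Z|<e^{-17}\sqrt d)\le e^{-16.5d}$. By Step 3, removing this small ball costs at most $4(128d+1)e^{-1.5d}K\le CK$ in total. It remains to show

$$
\sum_{j\text{ active}}(k_j+1)\,\mathbb P(Z\in A_j)\le Cn\Lambda_n.\tag{10}
$$

Since $\mathbb P(Z\in A_j)\le2\int\phi_j\pi_j$, inequality (2) handles the indices with $k_j<10^7$.

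*Step 5: a large margin yields a harder target.* Fix $k\ge10^7$ such that $J_k=\{j\text{ active}:k_j=k\}$ has $m\ge1$ elements. Put

$$
\eta^2=10^{-7}k/d,\qquad a=1-32\eta^2,\qquad b=\sqrt{1+\eta^2},\qquad\theta=a/b.
$$

Then $d^{-1/2}\le\eta\le1/12$ and $1\ge\theta\ge1-33\eta^2\ge1/2$.

Let $P'$ be the law of $Y=ay_J+\eta G$, where $J$ is uniform on $J_k$ and $G$ is an independent standard Gaussian. The vectors $W=(\eta G+Z)/b$ and $\xi=(G-\eta Z)/b$ are independent standard Gaussians. They satisfy $G=(\eta W+\xi)/b$, $Z=(W-\eta\xi)/b$ and $X=ay_J+bW$. Therefore

$$
L_{P'}=\frac m{1+\Sigma}\cdot\frac{b^d\phi(Z)}{\phi(W)},\qquad
\Sigma=\sum_{i\in J_k\setminus\{J\}}\exp\big(\theta W\cdot\Delta_{iJ}-\theta^2|\Delta_{iJ}|^2/2\big).
$$

Condition on $J=j$ and $W=w\in A_j$. The event

$$
|\xi|^2\le d,\qquad\xi\cdot w\ge0,\qquad\xi\cdot y_j\le2r
$$

has probability at least $\frac14-\mathbb P(Z_1>2)\ge\frac15$. On this event, three facts hold.

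(i) *$Y\in B$.* We have $y_j\cdot G\le12\eta r\sqrt d+2r\le14\eta r^2$ and $|G|\le2\sqrt d\le2r$. So $|Y|^2\le ar^2+28\eta^2r^2+4\eta^2r^2=r^2$.

(ii) *$\Sigma\le2$.* If $|\Delta_{ij}|\le200\sqrt d$, replacing $1$ by $\theta$ raises the exponent by at most

$$
(1-\theta)\big(|w||\Delta_{ij}|+|\Delta_{ij}|^2\big)\le33\cdot42400\,\eta^2d\le k.
$$

These terms therefore sum to at most $e^{k-g_j(w)}\le1$. Group the other terms into shells $l\sqrt d<|\Delta_{ij}|\le(l+1)\sqrt d$. By (9), they sum to at most

$$
\sum_{l\ge200}\big(e^{15}(l+1)\big)^de^{12(l+1)d-l^2d/8}\le\sum_{l\ge200}e^{-11ld}\le1.
$$

(iii) *The cloud gains a factor $e^{c_1k}$, with $c_1=10^{-7}e^{-34}/4$.* Since $\log(1+\eta^2)\ge\eta^2/b^2$,

$$
\log\frac{b^d\phi(Z)}{\phi(w)}=\frac d2\log(1+\eta^2)+\frac{\eta^2(|w|^2-|\xi|^2)+2\eta\,w\cdot\xi}{2b^2}\ge\frac{\eta^2|w|^2}{2b^2}\ge c_1k.
$$

Write $\beta_k=m/n$. Inserting (i)–(iii) into (3) gives

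$$
\Lambda_n\ge\frac1{5m}\sum_{j\in J_k}\mathbb P(Z\in A_j)\,\log\big(1+\beta_ke^{c_1k}/3\big).\tag{11}
$$

*Step 6: summation.* For each $M>0$, the function $\beta/\log(1+M\beta)$ increases in $\beta$. Replacing $\beta_k$ by $\max\{\beta_k,e^{-c_1k/2}\}$, we obtain from (11)

$$
(k+1)\sum_{j\in J_k}\mathbb P(Z\in A_j)\le5n\Lambda_n\frac{(k+1)(\beta_k+e^{-c_1k/2})}{\log(1+e^{c_1k/2}/3)}\le Cn\Lambda_n\big(\beta_k+e^{-c_1k/2}\big).
$$

Since $\sum_k\beta_k\le1$, summing over $k$ proves (10). ∎

## Appendix C. Sample complexity for bounded targets

*Proof of Theorem 3.2, part 1.* For $|y|\le r$ and $\theta\ge0$, formula (5) and a Gaussian integral give, with $a=\rho/(1+\rho)$,

$$
\log\mathbb E\big[e^{\theta(\iota-\log K)}\mid Y=y\big]\le\frac d2\big(\theta a-\log(1+\theta a)\big)+\frac{\theta^2\rho d}{2(1+\rho)^2(1+\theta a)}\le\frac{\theta^2dV}2.
$$

Hence $\mathbb P(\iota-\log K>v)\le e^{-v^2/(2dV)}$ for $v\ge0$.

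Let $v_0=\sqrt{2dV\lambda}$, and suppose $N\ge Ke^{\lambda+v_0}$. Apply $\log(1+\alpha\beta)\le(\log\alpha)_++\beta$ with $\alpha=e^{\iota+\lambda}/N$ and $\beta=e^{-\lambda}q(X)/p(X)$. Since $V\le1/2$,

$$
\Lambda_N\le\int_{v_0}^\infty e^{-v^2/(2dV)}dv+e^{-\lambda}\le2\sqrt d\,e^{-\lambda}=2\varepsilon^2/C_0.
$$

If instead $N\ge C_0e^{d/2}K/\varepsilon^2$, Lemma A.1 gives $\Lambda_N\le\varepsilon^2/C_0$. In both cases $K/N\le\varepsilon^2/C_0$. Lemma B.2 proves the claim when $C_0$ is large. Integrating its tail also gives $\mathbb E\,\mathcal E(s^N)\le\varepsilon^2$ in both cases.

*Part 2.* We have $\lambda=o(d)$ and $2\lambda\sim\log(d/\varepsilon^4)$. The preceding argument gives

$$
\log N_{\rm opt}\le\log N_{\rm emp}\le\log K+(1+o(1))v_0.
$$

For the converse, let $P$ be $\mathcal N(0,\rho I)$ conditioned on $\rho(d-1)\le|Y|^2\le\rho d$. This event has probability at least $c/\sqrt d$. So $\log L_P\ge\iota-\frac12\log d-C$.

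Given $Y$, rotate it to a positive multiple of $(1,\dots,1)$. By (5), unless $|\sum_iZ_i|>d$,

$$
\iota\ge\log K-1+\sum_{i=1}^d\zeta_i,\qquad\zeta_i=\frac{\rho(1-Z_i^2)+2\sqrt\rho\,Z_i}{2(1+\rho)}.
$$

The exceptional event has probability at most $2e^{-d/2}$.

The $\zeta_i$ are i.i.d. and centered, with variance $V$ and a moment generating function that is finite near zero. Since $\lambda\to\infty$ and $\lambda=o(d)$, the moderate deviation theorem (Dembo and Zeitouni, 1998, Theorem 3.7.1) gives, for fixed $\beta>0$,

$$
\mathbb P\Big(\sum_i\zeta_i\ge\beta v_0\Big)=e^{-(\beta^2+o(1))\lambda}.
$$

Fix $0<\alpha<\beta<1$. If $\log N\le\log K+\alpha v_0$, then

$$
\Lambda_N\ge\big((\beta-\alpha)v_0-O(\log d)\big)e^{-(\beta^2+o(1))\lambda}\ge\sqrt d\,e^{-(\beta^2+o(1))\lambda}.
$$

The ratio of the right side to $\varepsilon^2=C_0\sqrt d\,e^{-\lambda}$ tends to infinity. By Lemma B.1, $\mathcal M_N>\varepsilon^2$ for all large $d$. Letting $\alpha\uparrow1$ finishes the proof. ∎

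## Appendix D. Unbounded targets

*Proof of Theorem 3.3.* Normalize as in Appendix A, and translate so that $m=0$.

*Part 1.* Take $r=\sqrt\kappa(\sqrt d+\sqrt{2\ell})$, so that $d\le r^2\le C_d\kappa\ell$. With probability at least $1-\tau/2$, all samples lie in $B$. Given this event, they are i.i.d. from $P_B=P(\cdot\,|B)$. Convexity of KL gives

$$
\mathrm{KL}(p\|\mathsf p)\le\mathrm{KL}(P_B*\phi\,\|\,\mathsf p)+2\,\mathbb E\big[|Y|^2;|Y|>r\big].
$$

The last term is at most $Cr^2e^{-\ell}\le Cr^2/N$. Bound the first term by Lemma B.2 at level $\tau/2$, together with Lemma A.1. This proves part 1.

Integrating this tail bound yields

$$
\mathbb E\,\mathcal E(s^N)^2\le C_d(\kappa\log N)^d/N^2.\tag{12}
$$

*Part 2.* Now $P=\mathcal N(0,\kappa I)$, which satisfies the hypothesis of part 1 by Gaussian concentration. Fix $x$, and let $\bar w$ be the average of $w_i=\phi(x-y_i)/p(x)$. Then $\mathbb Ew_i=1$, and

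$$
v(x):=\mathbb Ew_i^2=\Big(\frac{(1+\kappa)^2}{1+2\kappa}\Big)^{d/2}\exp\Big(\frac{\kappa|x|^2}{(1+\kappa)(1+2\kappa)}\Big).
$$

Consequently,

$$
p(x)v(x)=\Big(\frac{1+\kappa}{2\pi(1+2\kappa)}\Big)^{d/2}\exp\Big(-\frac{|x|^2}{2(1+\kappa)(1+2\kappa)}\Big).\tag{13}
$$

With $\Phi(a)=a-1-\log a\ge0$, we have $\mathbb E\,\mathcal E(s^N)=\int p\,\mathbb E\Phi(\bar w)$.

*Lower bound.* Let $|x|^2\le\kappa\min\{\log N,\kappa\}$. Then $w_i\le(1+\kappa)^{d/2}\sqrt N\le N$, so $\mathbb E(\bar w-1)^3\le\operatorname{Var}\bar w$. By Cauchy–Schwarz and $(\sqrt a+1)^2\le4+2(a-1)$,

$$
(\operatorname{Var}\bar w)^2\le\mathbb E(\sqrt{\bar w}-1)^2\cdot6\operatorname{Var}\bar w.
$$

Since $\Phi(a)\ge(\sqrt a-1)^2$ and $v\ge4/3$, we get $\mathbb E\Phi(\bar w)\ge v/(24N)$. On this ball (13) gives $pv\ge c_d$. Integrating over the ball proves the lower bound.

*Upper bound.* By (12), it suffices to prove $\mathbb E\,\mathcal E(s^N)\le C_d\kappa^d/N$. Put $\nu=N/v(x)$, $D(x)=\min_i|x-y_i|$ and $x_0=\kappa x/(1+\kappa)$.

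The Chernoff bound, with $e^{-a}\le1-a+a^2/2$ for $a\ge0$, gives $\mathbb P(\bar w<1/2)\le e^{-\nu/8}$. By (13), $\bar w\ge e^{-D(x)^2/2}/\nu$. Hence

$$
\log(1/\bar w)\le\log\nu+|x|^2/\kappa^2+D(x_0)^2.
$$

The density of $P$ is at least $c_d/v(x)$ on $\{|y|\le|x_0|\}$. For $s\le|x_0|$, this set contains a ball of radius $s$ lying within distance $2s$ of $x_0$. So $\mathbb P(D(x_0)>2s)\le e^{-c_d\nu s^d}$.

For $s>|x_0|$ we use $\mathbb P(D(x_0)>2s)\le\mathbb P(D(0)>s)$. The bound $\mathbb P(D(0)>\sqrt\kappa\,s)\le e^{-c_dN\min\{s^d,s^2\}}$ gives $\mathbb ED(0)^4\le C_d\kappa^2N^{-4/d}$. Since $v\ge(\kappa/2)^{d/2}$, the two ranges together yield $\mathbb ED(x_0)^4\le C_d\nu^{-4/d}$.

Finally, $\Phi(a)\le2(a-1)^2$ for $a\ge1/2$, and $\Phi(a)\le\log(1/a)$ for $a<1/2$. By Cauchy–Schwarz and $d\ge2$,

$$
\mathbb E\Phi(\bar w)\le\frac2\nu+C_d\Big((\log\nu)_++\frac{|x|^2}{\kappa^2}+\nu^{-2/d}\Big)e^{-\nu/16}\le C_d\Big(1+\frac{|x|^2}{\kappa^2}\Big)\frac{v(x)}N.
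$$

Integrating against $p$ and using (13) gives $C_d\kappa^d/N$. ∎

## Appendix E. Justification of Remark 3.4

**(b)** We use a rare distant atom, as in Gupta et al. (2024). Let $\alpha=\log(1/\tau)/(2N)$ and $P=(1-\alpha)\delta_{-re_1}+\alpha\delta_{re_1}$. The sample misses the second atom with probability $(1-\alpha)^N>\tau$. In that case

$$
\mathcal E(s^N)=2\alpha r^2-I(X;Y)\ge2\alpha r^2-\alpha\log(e/\alpha)\ge\frac{\rho d\log(1/\tau)}{2N}.
$$

**(c)** We claim that, for independent $Y,Y'\sim p_*$ in the original coordinates,

$$
\mathbb E\,\mathrm{KL}(p_T\|\mathsf p_T)\le\frac1{N+1}\Big(\mathbb E\exp\frac{|Y-Y'|^2}{e^{2T}-1}-1\Big).\tag{14}
$$

To prove this, normalize at time $T$. Add an independent sample $y_0$, let $X=y_0+Z$, and let $\mathsf p^+$ be the KDE of all $N+1$ points. By exchangeability, $\mathbb E\log(p/\mathsf p^+)(X)=-\mathbb E\,\mathrm{KL}(\mathsf p^+\|p)\le0$. So the left side of (14) is at most

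$$
\mathbb E\log\frac{\mathsf p^+(X)}{\mathsf p(X)}\le\frac{\mathbb E[\phi_0(X)/\mathsf p(X)]-1}{N+1}.
$$

By convexity, $\mathbb E[\phi_0(X)/\mathsf p(X)]\le\mathbb E\int\phi_0^2/\phi_1=\mathbb Ee^{|y_0-y_1|^2}$. This proves (14).

Any estimator on $[\delta,T]$ extends to later times by $s^N$. By (1), this adds at most (14) to its risk. Since $\mathcal M_N\ge c/N$, the addition is at most $\mathcal M_N/2$ when $e^{2T}\ge1+CR^2$.

**(d)** Fix $d\ge5$, $\varsigma=1$ and $T=1$. Let $\delta\to0$ and $N=\lfloor e^\kappa\rfloor$, where $\kappa\sim1/(2\delta)$. Theorem 3.3, (12) and the Paley–Zygmund inequality show that $\mathcal E(s^N)\ge c_d\delta^{-d}/N$ with probability at least $c_d$.

Since $e^2-1>4$, inequality (14) bounds the expected contribution of $t>1$ by $C_d/N$. So the error over $[\delta,1]$ is also at least $c_d\delta^{-d}/N$, with probability bounded away from zero.

Case 1 would bound this error by $C_d\delta^{-(d+4)/2}/(\tau N)$ outside an event of probability $\tau$. For small fixed $\tau$ this is impossible, because $d>(d+4)/2$. The discrepancy comes from a normalizing factor $(1-e^{-2t})^{-d/2}$, which the earlier proof omits when it bounds the second moment of the kernel. ∎
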